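# Ergodicity of adaptive evolutionary Monte Carlo on general state spaces under an information budget

Claude

*Autonomous unpublished manuscript*

**Abstract** The adaptive evolutionary Monte Carlo (AEMC) algorithm is known to be ergodic when the sample space is compact, the learned proposal is global, and the probability $P_k$ of refitting it tends to zero. We replace these assumptions by a comparison of two amounts of information. Suppose that a refit in cycle $k$ leaks at most $\ell_k$ nats, for instance because it chooses among $e^{\ell_k}$ trees, and that the mutation operator has mixing coefficient $\beta(k)\to0$. For regular schedules, AEMC is ergodic from every absolutely continuous start if $\sum_{j\le k}P_j\ell_j=o(\min\{k,\log(1/\beta(k))\})$. We give an explicit error bound, which needs no drift function and no spectral gap. For every non-increasing, non-summable schedule, an example whose proposal is confined to the learned box shows that $o$ cannot be replaced by $O$. Finally, for non-atomic targets and arbitrary invariant data-mining kernels, we determine within a factor of two the worst error of the time-averaged law under a mutual information budget. This gives a necessary and sufficient condition for that law to converge.

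**Keywords** Adaptive MCMC · Evolutionary Monte Carlo · Ergodicity · Maximal leakage · Entropy dissipation

## 1 Introduction

Engineering design problems such as sensor placement call for minimizing a function $H$ that only a computer program can evaluate. Ren et al. (2008) proposed the AEMC algorithm for this task. It alternates between two modes. Evolutionary Monte Carlo (EMC) simulates a population of chains with a Boltzmann target $f$. The data-mining mode fits a classification tree to recent samples and proposes new ones from the boxes that the tree marks as promising.

Since the tree depends on past samples, convergence to $f$ requires proof. Theorem 1 of Ren et al. (2008) gives it under three assumptions:

- the sample space is compact, with $f$ bounded away from $0$ and $\infty$;
- each coordinate is proposed inside the chosen box with a probability $r\in(0,1)$;
- the probability $P_k$ of refitting the tree tends to zero.

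For unbounded spaces they suggest tail conditions that restore a global minorization. The general theory of adaptive MCMC offers a drift function common to all kernels as an alternative. Such a function is hard to find for a composition of crossover, exchange and tree-based jumps.

This paper takes another route. We compare the information that the trees extract from the population with the information that mutation destroys, and obtain three results.

1. Theorem 1 bounds the error of AEMC in terms of the ratio of these two quantities. The state space and the data-mining proposals are arbitrary, and mutation may mix arbitrarily slowly. The price is that each refit has finite leakage and that the initial law has a density. In the compact setting both restrictions can be dropped, so the original theorem is contained in ours.
2. Theorem 2 shows that the resulting condition is sharp for every non-increasing, non-summable schedule. Its example has one chain and $r=1$.
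3. Theorem 3 gives an exact criterion for each individual EMC kernel. It concerns time-averaged laws, non-atomic targets, and the class of all invariant data-mining kernels.

Section 2 reviews related work. Section 3 describes the algorithm and states the theorems, Sect. 4 gives examples, and Sect. 5 concludes. The proofs are in the Appendix.

## 2 Related work

### 2.1 *Containment-based* methods

Roberts and Rosenthal (2007) proved ergodicity under diminishing adaptation and containment, the requirement that the convergence times of the current kernels stay bounded in probability. Containment is usually verified through geometric or subgeometric drift conditions on the whole family of kernels (Atchadé and Fort 2010; Bai et al. 2011; Fort et al. 2011). Craiu et al. (2015) instead use bounded jumps and a fixed kernel outside a compact set. Chotard (2026) assumes that the states and parameters are bounded in probability. Without containment an adaptive sampler can be transient (Łatuszyński et al. 2013).

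Rare adaptation has been analyzed under simultaneous drift, uniform ergodicity or Wasserstein contraction (Chimisov et al. 2018; Laitinen and Vihola 2024; Hofstadler and Rudolf 2026). Brown and Rosenthal (2024) obtain subgeometric rates under a simultaneous drift condition. Holden et al. (2009) dispense with diminishing adaptation for independence samplers that do not learn from the current state.

The drift-based results restrict the kernels and leave the choice among them largely free. We ask only that the adapted kernels preserve $f$, and restrict the information used to choose them. Neither kind of assumption implies the other.

### 2.2 *Information-based* methods

Adaptive data analysis controls selection bias by description length or maximal leakage (Dwork et al. 2015; Issa et al. 2020). The quantity tracked in our proof of Theorem 1 is a form of Sibson's information of order two, used for that purpose by Esposito et al. (2021). We combine it with weak Poincaré inequalities (Röckner and Wang 2001; Andrieu et al. 2022).

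In statistical physics, feedback lowers entropy by at most the information gathered (Touchette and Lloyd 2000; Sagawa and Ueda 2010). Horowitz et al. (2017) identify the dissipation of relative entropy as the energetic cost of holding a chain out of equilibrium. Closest to our Theorem 3, Leighton et al. (2026) bound the information rate needed to hold a steady state by an entropy rate of the uncontrolled dynamics, and discuss optimal protocols.

The entropy balance behind Theorem 3 is therefore not new. We add that it can be attained with $f$-invariant kernels alone, and derive from this a two-sided error bound and a convergence criterion. The example in Theorem 2 is an information ratchet, in the spirit of the staircase experiment of Toyabe et al. (2010).

## 3 Adaptive evolutionary Monte Carlo

### 3.1 General idea

Kernels that preserve $f$ cannot create bias if they are chosen independently of the population. A choice among $N$ trees splits the law of the population into $N$ pieces, and each piece may then be moved differently. This can concentrate the law by a factor of at most $N$. Meanwhile, $k$ mutations can undo a concentration by a factor of roughly a power of $1/\beta(k)$. Ergodicity should hold when the second effect dominates the first.

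### 3.2 Evolutionary Monte Carlo

Let $\mathcal X$ be a standard Borel space and $f$ a probability measure on the population space $\mathcal X^n$. In AEMC, $f$ is the product of the Boltzmann laws proportional to $\exp\{-H/t_i\}$. We write $\mathcal L(X)$ for the law of $X$ and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. A kernel is *invariant* if it preserves $f$.

The EMC mode runs $M$ iterations of mutation or crossover, each followed by exchange (Liang and Wong 2000, 2001). Denote its kernel by $E$.

### 3.3 The AEMC algorithm

We count time in cycles. Cycle $k=1,2,\dots$ starts from a population $X_k$ and has three steps.

1. *Learning.* Toss a coin $\xi_k$, independent of the past, with $\mathbf P(\xi_k=1)=P_k$. If $\xi_k=1$, a possibly randomized learner reads the whole history and outputs a message $\Gamma_k$ from a countable set. Otherwise $\Gamma_k$ is blank.
2. *Data mining.* Draw $Y_k\sim K_k(X_k,\cdot)$, where $K_k$ is an invariant kernel determined by $\Gamma_1,\dots,\Gamma_k$.
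3. *EMC.* Draw $X_{k+1}\sim E(Y_k,\cdot)$.

In Ren et al. (2008), a message is a list of boxes, and $K_k$ is the Metropolis-within-Gibbs sweep for the latest list. The algorithm is *ergodic* if $\|\mathcal L(Y_k)-f\|\to0$. The EMC iterates following $Y_k$, up to $X_{k+1}$, are at least as close to $f$ as $Y_k$ is.

We use two conditions.

**(A₁)** There are an $f$-reversible kernel $Q$ and $p\in(0,1]$ such that every cycle kernel $T=K_kE$ has the form
$$T=T'\{pQ+(1-p)T''\}T''' \tag{1}$$
with invariant kernels $T',T'',T'''$, which may depend on $T$.

**(A₂)** Let $w_k(c\mid\gamma)$ be the supremum, over histories with earlier messages $\gamma$, of the probability that the learner outputs $c$ when called in cycle $k$. There are finite numbers $\ell_k$ with $\sum_c w_k(c\mid\gamma)\le e^{\ell_k}$ for all $\gamma$.

Condition (A₁) always holds for AEMC with a positive mutation rate $p_m$: take $Q$ to be the mutation operator and $p=p_m$ (Appendix A). Condition (A₂) bounds the maximal leakage of a refit. It holds with $\ell_k=\log N_k$ whenever the learner has at most $N_k$ options.

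The information destroyed by $Q$ is measured by
$$\beta(k)=\int\|Q^k(x,\cdot)-f\|\,f(dx),\qquad L_k=\min\{k,\log(1/\beta(k))\}.$$
If $Q$ is irreducible and aperiodic, then $L_k\to\infty$ (Roberts and Rosenthal 2004, Theorem 4, and dominated convergence).

Let $\bar P_k$ and $\bar\ell_k$ be the maxima of $P_j$ and $\ell_j$ over $k/2<j\le k$. The information gathered is measured by
$$I_k=\sum_{j\le k}P_j\ell_j+k\bar P_k\bar\ell_k .$$
Call the schedule *regular* if the second term is at most a constant multiple of the first. For example, if $P_k$ is non-increasing and $\ell_k$ is constant, it is at most twice the first.

**Theorem 1** *Assume* (A₁).

(a) *Assume* (A₂), *and let $X_1$ have a density at most $B$ with respect to $f$. Then*
$$\|\mathcal L(Y_k)-f\|\le10\sqrt{\Delta_k},\qquad \Delta_k=\frac{1+\log B+I_k}{pL_k}.$$
*If $\bar\ell_k\ge\log2$, then also $\|\mathcal L(Y_k)-f\|\le90\Delta_k$.*

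(b) *Assume* (A₂). *If $L_k\to\infty$ and $I_k=o(L_k)$, then AEMC is ergodic from every initial law that is absolutely continuous with respect to $f$.*

(c) *If $Q(x,\cdot)=f$ for all $x$, then for any initial law and any learner, even one with uncountably many messages,*
$$\|\mathcal L(Y_k)-f\|\le(1-p)^{k-1}+\sum_{j\le k}P_j(1-p)^{k-j}.$$

Part (c) is a standard Doeblin argument. Under the assumptions of Ren et al. (2008), their inequality (15) gives $K_k(x,\cdot)\ge pf$ for some $p>0$, so (c) recovers their theorem. Parts (a) and (b) are the new ones. They assume nothing about compactness or $r$, and they do not require $P_k\to0$.

### 3.4 Sharpness and an exact criterion

**Theorem 2** *Let $(P_k)$ be non-increasing with $\sum_kP_k=\infty$. There is an instance of AEMC on $\{0,1,2,\dots\}$, with one chain, one box and $r=1$, such that:*

- (A₁) *holds with $p=1$, and* (A₂) *holds with $\ell_k=\log3$;*
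- *$I_k=O(L_k)$;*
- *from a suitable starting point, $Y_k\to\infty$ with probability at least $1/2$.*

For a given kernel $E$, the coefficient $\beta$ need not be the decisive quantity. To find the one that is, consider general *schemes*. A scheme follows the cycle above without coins. Its messages may lie in any standard Borel space, and $K_k$ is any invariant kernel depending measurably on them. The information used in cycle $k$ is the conditional mutual information
$$i_k=I(X_k;\Gamma_k\mid\Gamma_1,\dots,\Gamma_{k-1}).$$
AEMC is a scheme, and under (A₂) it has $i_k\le P_k\ell_k$ (Appendix A).

Let $D(\mu)$ be the relative entropy of $\mu$ with respect to $f$. When it is finite, put $\sigma(\mu)=D(\mu)-D(\mu E)\ge0$. Define
$$b_k(a)=\sup\{\|\mu-f\|:\ D(\mu)+k\sigma(\mu)\le a\},\qquad \bar\nu_k=\frac1k\sum_{j\le k}\mathcal L(Y_j).$$

**Theorem 3** *Let $E$ be any invariant kernel. In* (b) *and* (c), *let $f$ be non-atomic.*

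(a) *Every scheme satisfies $\|\bar\nu_k-f\|\le2b_k\big(D(\mathcal L(X_1))+i_1+\dots+i_k\big)$ whenever the argument is finite.*

(b) *If $D(\mu)<\infty$, some scheme started from $f$ has $\mathcal L(Y_j)=\mu$ for all $j$, with $i_1=D(\mu)$ and $i_j=\sigma(\mu)$ for $j\ge2$. Hence the supremum of $\|\bar\nu_k-f\|$, over schemes started from $f$ with $i_1+\dots+i_k\le a$, lies between $b_k(a)$ and $2b_k(a)$.*

(c) *Let $a_k\uparrow\infty$. Then $\|\bar\nu_k-f\|\to0$ for all schemes with $D(\mathcal L(X_1))<\infty$ and $i_1+\dots+i_k=O(a_k)$ if and only if $b_k(a_k)\to0$.*

(d) *If $E$ has the form* (1), *then $b_k(a)\le4\sqrt{(1+a)/(pL_k)}$.*

By (a) and (d), the time-averaged law converges as soon as the initial entropy is finite and $1+i_1+\dots+i_k=o(L_k)$. This needs neither a regular schedule nor a finite set of trees.

## 4 Examples

### 4.1 The Griewank function and a Gaussian mixture

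Ren et al. (2008) restrict both test problems to a cube. Consider them on all of $\mathbb R^d$, with Gaussian random-walk mutation and a uniform start on a bounded box. In both cases $\nabla H(x)=cx+O(1)$ with $c>0$, so $L_k$ grows linearly by (B4) in Appendix B.

Let each tree have at most $J_H$ boxes, with endpoints in $\eta_k\mathbb Z\cap[-R_k,R_k]$. Outside the boxes the proposal may have any density determined by the tree. We can take $\ell_k=2dJ_H\log(2R_k/\eta_k+2)$. If $R_k/\eta_k$ grows polynomially and $P_k=k^{-\delta}$ with $0<\delta<1$, Theorem 1 gives
$$\|\mathcal L(Y_k)-f\|=O(k^{-\delta}\log k).$$
With a fixed grid the logarithm disappears.

Adaptation need not diminish. Let $P_k=1$, and let $\rho_k$ be a law on trees that depends only on earlier messages. Draw the tree from $\rho_k$ reweighted by $\exp(-\epsilon_k\,\mathrm{err})$, where $\mathrm{err}\in[0,1]$ is the training error. Then $w_k\le e^{\epsilon_k}\rho_k$, so (A₂) holds with $\ell_k=\epsilon_k$. Thus $\epsilon_k\to0$ gives ergodicity, although the kernel may change substantially in every cycle.

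### 4.2 Sensitivity to the learning rate

Let $P_k=k^{-\delta}$ with $\delta\ge0$, and fix $0<\alpha\le1$. Consider all instances with bounded $\ell_k$, an absolutely continuous start, and $\beta(k)\le C\exp(-ck^\alpha)$ for some $C,c>0$. By Theorems 1 and 2,
$$\text{all these instances are ergodic}\iff\delta>1-\alpha .$$
The value $\delta=0.1$ used by Ren et al. (2008) is thus safe for the whole class exactly when $\alpha>0.9$.

The rate $k^{-\delta}$ of Sect. 4.1 cannot be improved in general. Take one chain on $\{1,2,3\}$ with $f$ uniform, started from $f$, and let mutation be a fresh uniform draw. The learner picks the box $\{2,3\}$ if the state is $3$, and $\{1,2\}$ otherwise. For $r\ge2/3$, a data-mining step right after a refit ends at $2$ with probability $r/2$ from each state. Without a refit, the state is independent of the box. Hence $\mathbf P(Y_k=2)=1/3+(r/2-1/3)P_k$.

### 4.3 A slow sampler that tolerates every sublinear budget

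Theorem 3 can give much more than Theorem 1. On $(0,\infty)$, let $f(dx)=e^{-x}dx$, $s(x)=1/(1+x)$ and $\bar s=\int s\,df$. Set
$$E(x,dy)=s(x)s(y)f(dy)+\{1-\bar s\,s(x)\}\delta_x(dy).$$
From $x\ge\sqrt k$, the chain stays put for $k$ steps with probability at least $e^{-\sqrt k}$. With $Q=E$ we get $L_k\le2\sqrt k$, so Theorem 1 needs a budget $o(\sqrt k)$. We show that $b_k(a_k)\to0$ whenever $a_k=o(k)$.

It suffices to show that $\sigma(\mu)\to0$ forces $\|\mu-f\|\to0$. Let $h$ and $g$ be the $f$-densities of $\mu$ and $\mu E$, and put $\psi(u,v)=u\log(u/v)-u+v\ge0$. By (6) in Appendix C,
$$\sigma(\mu)=\iint\psi(h(x),g(y))\,f(dx)E(x,dy).$$
Keeping the first term of $E$ and applying Jensen's inequality in $y$ gives
$$\sigma(\mu)\ge\bar s\int\psi(h(x),m)s(x)f(dx),\qquad m=\bar s^{-1}\!\int sg\,df\le\bar s^{-1}.$$
Since $\psi(u,v)\ge(\sqrt u-\sqrt v)^2$, we get $h-m\to0$ in $L^1(f)$ on bounded intervals. For large $R$, the inequalities $x>R$ and $h(x)\ge e^{x/2}$ imply $\psi(h(x),m)s(x)\ge h(x)/4$. Therefore $\mu((R,\infty))\le2e^{-R/2}+4\sigma(\mu)/\bar s$. No mass escapes, so $m\to1$ and $\|\mu-f\|\to0$.

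## 5 Conclusions

On a general state space, AEMC with finite leakage and an absolutely continuous start is ergodic when its trees gather information more slowly than mutation destroys it. The condition can be checked from the size of the trees, the schedule, and the mixing rate of one non-adaptive kernel.

Two questions remain open here. The example in Theorem 2 has $r=1$, and we have not decided whether a fixed $r<1$ permits a weaker condition. The exact criterion of Theorem 3 concerns time-averaged laws and arbitrary invariant kernels, and we have no exact criterion for the laws at individual times.

## Appendix

Appendix A checks that AEMC fits our framework. Appendix B lists the published results we use, and Appendix C proves the theorems.

## Appendix A: Operators in the AEMC algorithm

Let $Q$, $C$ and $S$ be the mutation, crossover and exchange kernels. All three are invariant by the Metropolis-Hastings rule. The kernel $Q$ updates each member independently, or one member chosen at random, so it is reversible. Since $E=[\{p_mQ+(1-p_m)C\}S]^M$, both $E$ and $K_kE$ have the form (1) with $p=p_m$.

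To bound $i_k$, let $\rho(\cdot\mid\gamma)$ give mass $1-P_k$ to the blank and mass $P_kw_k(c\mid\gamma)/\sum_{c'}w_k(c'\mid\gamma)$ to $c$. Write $\Gamma_{<k}$ for the earlier messages. The history contains $X_k$, so
$$i_k\le I(\text{history};\Gamma_k\mid\Gamma_{<k})\le\mathbf E\log\frac{\mathbf P(\Gamma_k\mid\text{history})}{\rho(\Gamma_k\mid\Gamma_{<k})}\le P_k\ell_k .$$

## Appendix B: Published results

Besides the chain rule and the data-processing inequality for relative entropy, we use four results.

**(B1)** If $V_1,V_2,\dots$ are i.i.d. and non-negative, then $\mathbf P(V_1+\dots+V_m>am\text{ for some }m)\le\mathbf EV_1/a$. This is Doob's inequality for the reverse martingale of sample means.

**(B2)** Let $h$ be a probability density on a non-atomic standard probability space. Let $\Omega(h)$ be the set of densities $g$ with $\int(g-t)^+\le\int(h-t)^+$ for all $t\ge0$. This set is convex and weakly compact in $L^1$, and its extreme points are the functions with the same distribution as $h$ (Ryff 1965, 1967). It is metrizable because $L^1$ is separable. By Choquet's theorem (Phelps 2001), each $g\in\Omega(h)$ is therefore the barycenter of a probability measure on these extreme points.

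**(B3)** A finite reversible chain with conductance $\Phi$ has spectral gap at least $\Phi^2/2$. If it is lazy, with stationary law $\pi$ and gap $\theta$, its distance from $\pi$ after $k$ steps from $x$ is at most $\frac12\pi(x)^{-1/2}e^{-k\theta}$ (Levin and Peres 2017, Chaps. 12–13).

**(B4)** If $H$ is $C^1$ and $\nabla H(x)=cx+O(1)$ with $c>0$, then Gaussian random-walk Metropolis for $e^{-H/t}$ is geometrically ergodic (a special case of Jarner and Hansen 2000, Theorem 4.3). Its coefficient $\beta(k)$ then decays exponentially (Nummelin and Tuominen 1982). For independently mutated members, $\beta(k)$ is at most the sum of the individual coefficients.

## Appendix C: Proofs

Norms and variances are taken under $f$. For $h\ge0$ and an invariant kernel $T$, let $hT$ be the $f$-density of the measure $(hf)T$. The map $h\mapsto hT$ preserves integrals and does not increase variances or $L^q$ norms.

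### C.1 Proof of Theorem 1

Fix $k$ and write $L=L_k$. We may assume $L>0$ in (a). Put $\lambda=pL/(3k)$ and $\kappa=\lambda/2\le1/6$. The first assertion below is a version of the known passage from convergence rates to weak Poincaré inequalities.

**Lemma 1** *Let $T$ have the form* (1), *and let $h\ge0$ be bounded. Then*
$$\operatorname{Var}(hT)\le(1-\lambda)\operatorname{Var}(h)\quad\text{or}\quad\operatorname{Var}(hT)\le e^{-L/2}\|h\|_\infty^2. \tag{2}$$
*Consequently,*
$$\|hT\|_2\le(1-\kappa)\|h\|_2+\kappa\big(\|h\|_1+e^{-L/4}\|h\|_\infty\big). \tag{3}$$

*Proof* Let $g=hT'$. If $\operatorname{Var}(g)\le e^{-L/2}\|h\|_\infty^2$, the second alternative holds. Suppose not. By reversibility,
$$\Big|gQ^k(x)-\int g\,df\Big|\le\|h\|_\infty\|Q^k(x,\cdot)-f\|,$$
so $\operatorname{Var}(gQ^k)\le\beta(k)\|h\|_\infty^2\le e^{-L/2}\operatorname{Var}(g)$. Jensen's inequality for the spectral measure of $Q$ gives
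$$\left(\frac{\operatorname{Var}(gQ)}{\operatorname{Var}(g)}\right)^k\le\frac{\operatorname{Var}(gQ^k)}{\operatorname{Var}(g)}\le e^{-L/2}.$$
Since $L\le k$, we have $e^{-L/(2k)}\le1-L/(3k)$. Convexity of the variance now yields the first alternative.

For (3), put $s=\|h\|_2$, $s'=\|hT\|_2\le s$ and $m=\|h\|_1$. The first alternative says $s^2-s'^2\ge\lambda(s^2-m^2)$, which gives $s-s'\ge\kappa(s-m)$. The second gives $s'\le m+e^{-L/4}\|h\|_\infty$, and we average this with $s'\le s$. □

*Proof of* (a). For $k=1$ we have $\Delta_k\ge1$, so let $k\ge2$.

**Step 1: splitting by messages.** Condition on all the coins, and put $\zeta_j=\xi_j\ell_j$. The coins are independent of the past, so this merely fixes the cycles in which the learner is called.

For a string $\gamma$ of $j$ messages, let $h_\gamma$ be the $f$-density of $\mathbf P((\Gamma_1,\dots,\Gamma_j)=\gamma,\ X_j\in\cdot)$. Existence and boundedness follow by induction from the formulas below. Summing over strings of length $j$, we have $\sum_\gamma\|h_\gamma\|_1=1$. Define
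$$S_j=\sum_\gamma\|h_\gamma\|_2,\qquad U_j=\sum_\gamma\|h_\gamma\|_\infty\ge S_j .$$

Let $T_\gamma$ be the cycle kernel determined by $\gamma$, and put $g=h_\gamma T_\gamma$. For the empty string, let $g$ be the initial density. If $\xi_{j+1}=0$, the only extension of $\gamma$ has density $g$.

If $\xi_{j+1}=1$, then $h_{\gamma c}=g\phi_c$, where $\phi_c(x)$ is the probability of message $c$ given $\gamma$ and $X_{j+1}=x$. We have $\sum_c\phi_c=1$ and $\phi_c\le w_c:=w_{j+1}(c\mid\gamma)$. By (A₂) and the Cauchy–Schwarz inequality,
$$\sum_c\|h_{\gamma c}\|_\infty\le e^{\ell_{j+1}}\|g\|_\infty,\qquad \sum_c\|h_{\gamma c}\|_2\le\sum_c\Big(w_c\int g^2\phi_c\,df\Big)^{1/2}\le e^{\ell_{j+1}/2}\|g\|_2 .$$
Together with (3), this gives $U_j\le Be^{\zeta_1+\dots+\zeta_j}$ and
$$S_{j+1}\le e^{\zeta_{j+1}/2}\big\{(1-\kappa)S_j+\kappa(1+e^{-L/4}U_j)\big\}. \tag{4}$$

The conditional density of $Y_k$ is $\sum_\gamma h_\gamma K_\gamma$, where $K_\gamma$ is the data-mining kernel determined by $\gamma$. Its distance $d$ from $f$ therefore satisfies
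$$d\le\tfrac12\sum_\gamma\sqrt{\|h_\gamma\|_2^2-\|h_\gamma\|_1^2}\le\tfrac12\sqrt{(S_k-1)(S_k+1)},$$
again by Cauchy–Schwarz. Since also $d\le1$, we obtain $d\le\sqrt{S_k-1}$.

**Step 2: iterating the recursion.** Let $m_0=\lfloor k/2\rfloor\ge k/3$ and $Z_m=\zeta_k+\dots+\zeta_{k-m+1}$. Iterating (4) $m_0$ times gives
$$S_k\le\sum_{m=1}^{m_0}\kappa(1-\kappa)^{m-1}e^{Z_m/2}(1+e^{-L/4}U_{k-m})+(1-\kappa)^{m_0}e^{Z_{m_0}/2}S_{k-m_0}.$$
Now $e^{Z_m/2}U_{k-m}\le Be^{Z_k}$ and $\kappa m_0\ge pL/18$, and the weights $\kappa(1-\kappa)^{m-1}$ sum to at most one. Hence
$$S_k-1\le\sum_{m=1}^{m_0}\kappa(1-\kappa)^{m-1}(e^{Z_m/2}-1)+2Be^{Z_k-pL/18}. \tag{5}$$

**Step 3: averaging over the coins.** Let $G$ be the event that $\log B+Z_k\le pL/36$ and $Z_m\le\kappa m$ for all $m\le m_0$. The $\zeta_j$ with $k/2<j\le k$ are dominated by i.i.d. variables equal to $\bar\ell_k$ with probability $\bar P_k$ and to zero otherwise. Markov's inequality and (B1) give
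$$\mathbf P(G^c)\le\frac{36(\log B+\sum_{j\le k}P_j\ell_j)}{pL}+\frac{\bar P_k\bar\ell_k}{\kappa}\le\frac{36(\log B+I_k)}{pL}.$$

On $G$ we have $e^{Z_m/2}-1\le\frac12Z_me^{\kappa m/2}$. Also $(1-\kappa)^{m-1}\le2e^{-\kappa m}$ and $\kappa/(1-e^{-\kappa/2})\le3$. So on $G$ the sum in (5) is at most
$$\kappa\sum_{m\le m_0}Z_me^{-\kappa m/2}\le V:=3\sum_{m\le m_0}\zeta_{k-m+1}e^{-\kappa m/2}.$$
Since $\sqrt2e^{-x/72}\le38/x$ for $x>0$,
$$\|\mathcal L(Y_k)-f\|\le\mathbf P(G^c)+\sqrt2e^{-pL/72}+\mathbf E\sqrt V\le38\Delta_k+\mathbf E\sqrt V .$$

We have $\mathbf EV\le6\bar P_k\bar\ell_k/\kappa\le36\Delta_k$, so the distance is at most $38\Delta_k+6\sqrt{\Delta_k}$. This is at most $10\sqrt{\Delta_k}$ when $\Delta_k\le1/100$, and otherwise the first claim is trivial.

If $\bar\ell_k\ge\log2$, subadditivity of the square root gives $\mathbf E\sqrt V\le4\sqrt3\,\bar P_k\bar\ell_k^{1/2}/\kappa\le50\Delta_k$. This proves the second claim.

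*Proof of* (b). For any $\epsilon>0$, the initial law is a mixture of a law with bounded density, of weight at least $1-\epsilon$, and another law. The law of $Y_k$ is linear in the initial law. By (a), $\limsup_k\|\mathcal L(Y_k)-f\|\le\epsilon$.

*Proof of* (c). Every cycle kernel dominates $pf$, so it contracts total variation by the factor $1-p$. Suppose the last call up to cycle $k$ occurs in cycle $j$, an event of probability at most $P_j$. Given this event and the history through $\Gamma_j$, all kernels leading to $Y_k$ are fixed. The conditional distance from $f$ is then at most $(1-p)^{k-j}$. If there is no call, it is at most $(1-p)^{k-1}$. Averaging completes the proof. □

### C.2 Proof of Theorem 2

**The instance.** Take $f(x)=2^{-x-1}$, $n=M=1$ and $p_m=1$. Put
$$\Sigma_k=\sum_{j\le k}P_j,\qquad k(x)=\min\{k\ge1:\Sigma_k\ge10x\},\qquad s_x=P_{k(x)}/100 .$$
The sequence $s_x$ is non-increasing. Since $\Sigma_{k(x)}\le10x+1$ and $P_k$ is non-increasing,

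- (i) $\Sigma_k\le10x+1+100ks_x$ for all $k$ and $x$;
- (ii) $s_x\le P_k/100$ whenever $x\ge\Sigma_k/10$.

Mutation is the Metropolis kernel with $Q(x,x-1)=s_x$ and $Q(x-1,x)=s_x/2$ for $x\ge1$, which otherwise holds.

The box is $\{z,z+1\}$, and initially $z=X_1=x_0$. When called, the learner replaces $z$ by the point of $\{z-1,z,z+1\}$ nearest to the state. It has three options, so $\ell_k=\log3$ and $I_k\le3\Sigma_k\log3$.

The data-mining step is the independence sampler with the uniform proposal on the box. It does not move a state outside the box, and it keeps a state inside the box there.

**The mixing rate.** For $R\ge1$, let $Q_R$ be $Q$ on $\{0,\dots,R\}$ with the move to $R+1$ suppressed. It is lazy, and its stationary law $f_R$ satisfies $f_R(x)\le2^{-x}$.

First replace all $s_x$ by $1/4$. A non-empty set $A$ with $f_R(A)\le1/2$ misses $0$, and the flow down from its least element is at least $f_R(A)/8$. By (B3), this chain has gap at least $1/128$. Comparing Dirichlet forms, $Q_R$ has gap at least $s_R/32$.

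Started from $f_R$, the chain attempts the suppressed move within $k$ steps with probability at most $ks_{R+1}2^{-R}$. Also $\|f_R-f\|=f((R,\infty))=2^{-R-1}$ and $\sum_x\sqrt{f_R(x)}\le4$. Hence (B3) gives
$$\beta(k)\le(1+ks_{R+1})2^{-R}+2e^{-ks_R/32}.$$

Let $R$ be the largest integer with $R\le ks_R$. Then $ks_{R+1}<R+1$, and (i) gives $\Sigma_k\le111(R+1)$. So $R\to\infty$ as $k\to\infty$, and $\beta(k)\le(R+2)2^{-R}+2e^{-R/32}$. Since also $\Sigma_k\le k$, we conclude that $\Sigma_k=O(L_k)$, and thus $I_k=O(L_k)$.

**Escape.** Call the distance from the state to the box the *lag*. Let $V_k$ be the number of mutation moves before cycle $k$.

The lag starts at zero, and a mutation move raises it by at most one. Data mining leaves it unchanged. A call at positive lag lowers it by one, and a call at zero lag keeps it zero. So, up to step 2 of cycle $k$, the lag is at most $V_k$, and at most $V_k$ calls occur at positive lag. Only such calls can lower $z$.

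Let $\eta_j$ indicate that the data-mining step of cycle $j$ proposes the upper point of the box and that its uniform acceptance variable is at most $1/2$. The $\eta_j$ are i.i.d. with mean $1/4$, and they are independent of the coins. If $\eta_j=1$ and the state is in the box, then $Y_j=z+1$.

Put $G_k=\sum_{j=2}^k\xi_j\eta_{j-1}$. A cycle $j$ counted in $G_k$ raises $z$ unless its call is at positive lag or cycle $j-1$ had a mutation move. Each exception occurs at most $V_k$ times. Hence $z\ge x_0+G_k-3V_k$ after step 1 of cycle $k$, and
$$Y_k\ge x_0+G_k-4V_k .$$

Realize the mutations with i.i.d. uniform variables $u_j$, so that a move in cycle $j$ requires $u_j\le2s_{Y_j}$. Let $W_k$ be the number of $j<k$ with $u_j\le P_j/50$. Both $G_k$ and $W_k$ are sums of independent Bernoulli variables, and their joint law does not depend on $x_0$. The strong law gives $(G_k-4W_k)/\Sigma_k\to0.17$ almost surely. So for large $x_0$, with probability at least $1/2$,
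$$x_0+G_k-4W_k\ge\Sigma_k/10\quad\text{for all }k .$$

On this event, suppose $Y_j\ge\Sigma_j/10$ for all $j<k$. By (ii), $V_k\le W_k$, and so $Y_k\ge\Sigma_k/10$. By induction this holds for all $k$, and $Y_k\to\infty$. □

### C.3 Proof of Theorem 3

The measure $\Pi(dx,dy)=f(dx)E(x,dy)$ has both marginals equal to $f$. If $\mu=hf$ has finite entropy and $g=hE$, then
$$\sigma(\mu)=\int h(x)\log\frac{h(x)}{g(y)}\,\Pi(dx,dy). \tag{6}$$
This is the relative entropy of $h(x)\Pi$ with respect to $g(y)\Pi$, so $\sigma$ is convex. So is $D$, and both vanish at $f$. Mixing $\mu$ with $f$ shows that
$$b_k(Ca)\le Cb_k(a)\qquad(C\ge1). \tag{7}$$

*Proof of* (a). Put $\nu_j=\mathcal L(Y_j)$ and $D_j=D(\mathcal L(X_j))+I(X_j;\Gamma_{<j})$. By the chain rule, $D_j+i_j$ is the relative entropy of $\mathcal L(X_j,\Gamma_{\le j})$ with respect to $f\otimes\mathcal L(\Gamma_{\le j})$. The data-mining step preserves this reference measure, so
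$$D(\nu_j)+I(Y_j;\Gamma_{\le j})\le D_j+i_j .$$
Given $Y_j$, the population $X_{j+1}$ is independent of $\Gamma_{\le j}$. Hence $D_{j+1}\le D(\nu_jE)+I(Y_j;\Gamma_{\le j})$, and
$$D_{j+1}+\sigma(\nu_j)\le D_j+i_j .$$
With $a=D_1+i_1+\dots+i_k$, it follows that $D(\nu_j)\le a$ for $j\le k$ and that $\sum_{j\le k}\sigma(\nu_j)\le a$. By convexity, $D(\bar\nu_k)+k\sigma(\bar\nu_k)\le2a$. Now apply (7).

*Proof of* (b). Let $\mu=hf$, and let $g$ be either $1$ or $hE$. By Jensen's inequality, $g\in\Omega(h)$. By (B2),
$$g(x)=\int h_\gamma(x)\,\rho(d\gamma)\quad\text{for almost every }x,$$
where $\rho$ is a probability measure and each $h_\gamma$ has the same distribution as $h$. The map $(\gamma,x)\mapsto h_\gamma(x)$ can be taken jointly measurable: identify the space with $[0,1]$ and use limits of dyadic averages.

Suppose $X_j\sim gf$, independently of the earlier messages. Given $X_j=x$, let the learner draw $\Gamma_j$ from $\{h_\gamma(x)/g(x)\}\rho(d\gamma)$. Then $(\Gamma_j,X_j)$ has law $\rho(d\gamma)h_\gamma(x)f(dx)$ and is independent of the earlier messages. Therefore
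$$i_j=\iint h_\gamma\log\frac{h_\gamma}{g}\,df\,d\rho=D(\mu)-D(gf).$$

Let $K_\gamma(x,\cdot)=f(\cdot\mid h=h_\gamma(x))$, using a regular conditional distribution. Let $\tau$ be the common distribution of $h$ and $h_\gamma$ under $f$. Then
$$fK_\gamma=\int f(\cdot\mid h=t)\,\tau(dt)=f,\qquad (h_\gamma f)K_\gamma=\int t\,f(\cdot\mid h=t)\,\tau(dt)=\mu .$$
So $K_\gamma$ is invariant, and $Y_j\sim\mu$ independently of $\Gamma_{\le j}$. Consequently $X_{j+1}\sim\mu E$ independently of $\Gamma_{\le j}$.

Using $g=1$ in the first cycle and $g=hE$ afterwards gives the required scheme. It uses information $D(\mu)+(k-1)\sigma(\mu)$ in $k$ cycles, which proves the lower bound $b_k(a)$. The upper bound is (a).

*Proof of* (c). Sufficiency follows from (a) and (7).

For necessity, suppose $b_{k_m}(a_{k_m})>\epsilon>0$ along a subsequence. Thin it so that $a_{k_{m+1}}\ge2a_{k_m}$ and $k_{m+1}\ge(m+2)k_m$. Choose $\mu_m$ with $\|\mu_m-f\|>\epsilon$ and $D(\mu_m)+k_m\sigma(\mu_m)\le a_{k_m}$.

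Start from $f$. In cycles $k_m<j\le2k_m$, run the scheme of (b) for $\mu_m$. In all other cycles send a blank and use $K(x,\cdot)=f$. Each block then starts from $f$, independently of the earlier messages. The information used by cycle $k$ is at most $\sum_{m:k_m<k}a_{k_m}\le2a_k$. Yet
$$\|\bar\nu_{2k_m}-f\|\ge\epsilon/2-k_{m-1}/k_m,$$
which does not tend to zero.

*Proof of* (d). We use a lower bound on entropy dissipation in the style of Miclo (1997). Let $\mu=hf$ satisfy $D(\mu)+k\sigma(\mu)\le a$, and let $g=hE$. With $L>0$ and $\lambda$ as in C.1, put $u=\min\{\sqrt h,e^{L/8}\}$ and $v=\min\{\sqrt g,e^{L/8}\}$.

Relative entropy dominates the squared Hellinger distance, and truncation is a contraction. Under $\Pi$, $uE(y)$ is the conditional mean of $u(x)$ given $y$. So (6) gives
$$\sigma(\mu)\ge\int\{u(x)-v(y)\}^2\,d\Pi\ge\operatorname{Var}(u)-\operatorname{Var}(uE).$$
Under either alternative in (2),
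$$\operatorname{Var}(u)\le\frac{\sigma(\mu)}{\lambda}+e^{-L/4}\le\frac{3(1+a)}{pL}.$$
Moreover $\int h\log^+h\,df\le a+1$, so $\|\sqrt h-u\|_2^2\le\mu(h>e^{L/4})\le4(1+a)/L$. Finally,
$$\|\mu-f\|\le\tfrac12\|\sqrt h-1\|_2\|\sqrt h+1\|_2=\operatorname{Var}(\sqrt h)^{1/2}\le(\sqrt3+2)\sqrt{\frac{1+a}{pL}},$$
and $\sqrt3+2<4$. □
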